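# WORST-CASE RATES OF THE GRADIENT METHOD FOR QUADRATICALLY STABLE SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**1.** Uzawa [1] asserted that the gradient method with a small constant step enters an ε-neighborhood of the saddle points and stays there. Zangwill [2] established that at least one primal iterate comes within ε of the solution set. Maistrovskii [3] proved Uzawa's full assertion for concave-convex functions whose saddle set is stable with respect to one of the two variables. He also proved convergence for small steps that tend to zero and have an infinite sum. These two theorems do not say how the admissible step and the number of iterations depend on ε. We determine the exponents of this dependence for smooth functions with quadratic stability.

Later work obtained linear convergence by assuming strong concavity of the objective with regularity conditions on the constraints or the coupling [4, 5], or quadratic growth in both variables [6]. For the differential process, curvature in one variable at a saddle point gives convergence, without a rate [7]. Averages of the iterates converge without any stability [8]. Under one-sided stability, however, we know of no sharp estimate for the iterates themselves.

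We consider problems of arbitrary dimension, with fixed bounds on the initial distance, the gradient and its Lipschitz constant. At one optimal $y^*$, the function $\psi(\cdot,y^*)$ must fall off at least as a fixed multiple of the squared distance to the primal solution set $X^*$. The steps do not exceed 1 and are prescribed independently of the problem. Under these conditions, the best guarantee for the distance to $X^*$ after $N$ steps has the following order.

| Point and choice of steps | $X^*$ a single point | $X^*$ arbitrary |
|---|---|---|
| Best of the iterates | $N^{-1/2}$ | $N^{-1/2}$ |
| Last iterate, variable steps chosen knowing $N$ | $N^{-1/2}$ | $N^{-1/3}$ |
| Last iterate, a constant step or one sequence of steps for all $N$ | $N^{-1/3}$ | $N^{-1/4}$ |

The lower bounds hold with absolute constants (for a single sequence of steps, at infinitely many $N$). The upper bounds in the last two rows hold with an arbitrarily small loss in the exponent.

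Thus Zangwill's statement costs $\varepsilon^{-2}$ iterations on this class, whereas Uzawa's costs $\varepsilon^{-4-o(1)}$, even for the primal variable alone. Each extra power of $1/\varepsilon$ has its own cause. An oscillation can remain almost inside $X^*$ for a long time and then emerge. A constant step $\tau$ can also produce an excursion of size proportional to $\tau$ at an arbitrarily late moment.

The closest analogues concern other methods. A gap between the last and the averaged iterate of the extragradient method was found in [9]. In subgradient minimization, not knowing $N$ costs a factor $\sqrt{\log N}$ [10]; here it costs a power of $N$.

**2.** Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be closed convex sets with interior points. Let $\psi$ be continuously differentiable on $Z=X\times Y$, concave in $x$ and convex in $y$. Its saddle set $X^*\times Y^*$ is assumed nonempty and bounded, and its saddle value is taken to be zero. We study the process

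$$x^{k+1}=\pi_X\big(x^k+\tau_k\psi_x(z^k)\big),\qquad y^{k+1}=\pi_Y\big(y^k-\tau_k\psi_y(z^k)\big),\tag{1}$$

where $z^k=(x^k,y^k)$, $\pi$ denotes projection, and $0<\tau_k\le1$. Put $t_k=\tau_0+\dots+\tau_{k-1}$.

For a chosen $y^*\in Y^*$ write

$$d(x)=\operatorname{dist}(x,X^*),\qquad r^2(z)=d^2(x)+\|y-y^*\|^2 .$$

Fix $L\ge10$, $0<\mu\le\frac12$ and $\rho\ge3$. A problem $(X,Y,\psi,z^0)$ is called *admissible* if, for some $y^*\in Y^*$, we have $r(z^0)\le\rho$ and the inequalities

$$\|\psi'(z)\|\le L,\qquad \|\psi'(z)-\psi'(\tilde z)\|\le L\|z-\tilde z\|,\tag{2}$$

$$\psi(x,y^*)\le-\mu d^2(x)\tag{3}$$

hold on the convex set $Z_0=\{z\in Z\mid r(z)\le2\rho\}$.

Condition (3) is the quadratic form of the stability condition of [3]. It holds with some $\mu$ if $\psi_{xx}$ is negative definite at a saddle point, as is assumed in [3, Theorem 4].

Let $\mathcal K_3$ be the class of all admissible problems, in all dimensions, and $\mathcal K_2$ the subclass in which $X^*$ is a single point. The subscripts anticipate the exponents. For given steps and $\nu=2,3$, the worst error is

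$$E_\nu(N)=\sup_{\mathcal K_\nu}d(x^N).$$

The letter $C$ denotes positive numbers depending only on $L,\mu,\rho$. Any further dependence is shown by a subscript.

**3.** We first construct the oscillation that hides in $X^*$. Along its trajectory, process (1) acts like the gradient method for a bilinear function with many small frequencies. Their phases align near step $N$, in a direction orthogonal to $X^*$. The term that provides stability is multiplied by a dual variable, which stays at zero up to that step.

**Lemma 1.** *For any steps and any $N$,*

$$E_3(N)\ge\frac1{2\lambda},\qquad\text{where }\lambda=\max\{10,(6t_N)^{1/3}\}.$$

**Proof.** For real $s$ and $0\le k\le N$ put

$$f_k(s)=e^{-is}\prod_{j=k}^{N-1}(1+i\tau_js/\lambda)^{-1}.$$

Then $|f_k|\le1$ and $f_{k+1}=(1+i\tau_ks/\lambda)f_k$. Moreover, $f_k(s)=\mathbb E\,e^{-is\xi_k}$, where $\xi_k$ is 1 plus a sum of independent exponential random variables with means $\tau_j/\lambda$, $k\le j<N$.

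For a probability measure $\sigma$ on the line, consider the numbers

$$c_k=-\int s\operatorname{Im}f_k(s)\,d\sigma(s).$$

If $\sigma$ is standard normal, then $c_k=\mathbb E\,\xi_ke^{-\xi_k^2/2}>0$ and $c_N=e^{-1/2}$.

Move the mass outside $[-\lambda,\lambda]$ to the origin. Since the fourth moment equals 3, each $c_k$ changes by at most $3\lambda^{-3}$, and the second moment by at most $3\lambda^{-2}$. Next round $s$ toward zero on a sufficiently fine grid. We obtain a probability measure $\sigma$ with finite support in $[-\lambda,\lambda]$ for which

$$0.9\le\int s^2d\sigma\le1,\qquad\int s^4d\sigma\le3,\qquad c_k\ge-\frac1\lambda\ \ (k\le N),\qquad c_N\ge\frac12.\tag{4}$$

We work in the finite-dimensional real Euclidean space $L^2(\sigma)$. It contains the constant function $\mathbf 1$ and the function $s$. Let $\Omega$ be multiplication by $s/\lambda$, a symmetric operator of norm at most 1. The vectors

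$$x^k=-\lambda^{-1}\operatorname{Im}f_k,\qquad v^k=\lambda^{-1}\operatorname{Re}f_k$$

are bounded pointwise by $1/\lambda$ and satisfy

$$x^{k+1}=x^k-\tau_k\Omega v^k,\qquad v^{k+1}=v^k+\tau_k\Omega x^k.\tag{5}$$

Let $u^k$ be the projection of $x^k$ on the hyperplane $(x,s)=0$. Let $Q$ be the convex hull of $u^0,\dots,u^N$, and $d_Q$ the distance to $Q$. Since $Q$ lies in this hyperplane and $(x^k,s)=c_k/\lambda$,

$$d_Q(x^k)=\frac{|c_k|}{\lambda\|s\|}.\tag{6}$$

By (4), $\|\Omega u^k\|\le\lambda^{-2}(\|s\|+\|s^2\|/\|s\|)\le3\lambda^{-2}$. Hence

$$\|u\|\le\lambda^{-1},\qquad\|\Omega u\|\le3\lambda^{-2},\qquad u\in Q.\tag{7}$$

Take the unit ball for $X$, and put

$$Y=\{y=(v,\theta,\eta)\mid 0\le\theta\le1,\ \ 1-\theta\le\eta\le2,\ \ \|v-\theta\mathbf 1\|\le\eta/\lambda\},$$

$$\psi(x,y)=-(\Omega x,\,v-\theta\mathbf 1)-\frac\theta2\,d_Q^2(x)+\lambda^{-3}(2\theta-2+6\eta).$$

Both sets are convex and compact and have interior points. The function is concave in $x$ and affine in $y$. For $y^*=(\mathbf 1,1,0)$ we have, using (7),

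$$\psi(x,y^*)=-\tfrac12d_Q^2(x),\qquad \psi(u,y)\ge\lambda^{-3}(-3\eta-2\eta+6\eta)=\lambda^{-3}\eta\quad(u\in Q,\ y\in Y).$$

The only point of $Y$ with $\eta=0$ is $y^*$. Therefore $X^*=Q$, $Y^*=\{y^*\}$, and (3) holds. On $X$, the gradient $x-\pi_Qx$ of $\frac12d_Q^2$ is nonexpansive and has norm at most $1.1$. Together with $\|\Omega\|\le1$, this gives (2) with $L=10$ on all of $Z$.

We claim that the points

$$z^k=(x^k;\ v^k,\ 0,\ 2-6\lambda^{-3}t_k),\qquad 0\le k\le N,$$

form a trajectory of (1). They lie in $Z$, because their last coordinate is at least 1, and $r^2(z^0)\le0.01+1.21+1+4<9$. By (4), (6) and $|c_k|\le\|s\|$,

$$\psi_\theta(z^k)=\frac{c_k}{\lambda^2}-\frac{c_k^2}{2\lambda^2\|s\|^2}+\frac2{\lambda^3}\ \ge\ \frac{c_k-|c_k|}{\lambda^2}+\frac2{\lambda^3}\ \ge\ 0.$$

In view of (5), the unprojected step from $z^k$ differs from $z^{k+1}$ only in its $\theta$-coordinate, which is nonpositive. Its projection on the half-space $\theta\ge0$ is thus $z^{k+1}$. This half-space contains $Z$, and $z^{k+1}\in Z$, so $z^{k+1}$ is also its projection on $Z$.

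Finally, (4) and (6) give $d(x^N)\ge1/(2\lambda)$. Lemma 1 is proved.

**4.** Lemma 1 forces the sum of the steps to be large. The next example forces the steps to be small, in an averaged sense measured by

$$S_N=\sum_{k=0}^{N-1}\tau_k\prod_{j=k}^{N-1}(1+\tau_j^2)^{-1/2}.$$

It combines the familiar outward spiral of a bilinear function with the term $\theta x^2/2$, which by itself is used as a slow example in [11].

**Lemma 2.** *For any steps and any $N$,*

$$E_2(N)\ge\frac1{6\max\{1,S_N\}}.$$

**Proof.** Let $X=[-1,1]$, $Y=[-1,1]\times[0,2]$, and

$$\psi(x;v,\theta)=-xv-\frac\theta2x^2+\frac\delta2(\theta-1)^2.\tag{8}$$

For $0<\delta\le1$ the only saddle point is $(0;0,1)$, and (2), (3) hold. Put

$$a=\frac1{2\max\{1,S_N\}},\qquad b_k=\prod_{j=k}^{N-1}(1+i\tau_j)^{-1}.$$

The numbers $|b_k|$ increase to $b_N=1$, and $\sum_{k<N}\tau_k|b_k|=S_N$. Start from $x^0+iv^0=ab_0$, $\theta^0=0$, so that $r(z^0)<3$.

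First take $\delta=0$ and omit the projections. For $\zeta^k=x^k+iv^k$ we get

$$\zeta^{k+1}=(1+i\tau_k)\zeta^k-\tau_k\theta^kx^k,\qquad\theta^{k+1}=\theta^k+\tfrac12\tau_k(x^k)^2.$$

Write $\zeta^k=ab_kq_k$. Then $q_0=1$ and $|q_{k+1}-q_k|\le\tau_k\theta^k|q_k|$. If $|q_j-1|\le\frac12$ for all $j\le k<N$, then

$$\theta^j\le\tfrac98a^2S_N|b_j|\quad(j\le k+1),\qquad|q_{k+1}-1|\le\tfrac{27}{16}a^2S_N^2<\tfrac12.$$

By induction these estimates hold up to step $N$. They give $|\zeta^k|\le\frac34$ and $0\le\theta^k\le1$, so the projections would have had no effect. They also give $x^N\ge a/2$.

The point $x^N$ of process (1) depends continuously on $\delta$. Hence $x^N\ge a/3$ for small positive $\delta$. Lemma 2 is proved.

We need one more elementary problem of class $\mathcal K_2$:

$$\psi=-\tfrac12x^2+\delta xy,\quad X=Y=[-1,1],\quad z^0=(\delta,1),\quad\delta=(2\max\{1,t_N\})^{-1/2}.\tag{9}$$

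Its saddle point is the origin. Here $x^{k+1}=(1-\tau_k)x^k+\tau_k\delta y^k$ and $y^{k+1}=y^k-\tau_k\delta x^k$. Induction gives

$$\delta/2\le x^k\le\delta,\qquad\tfrac12\le1-\delta^2t_k\le y^k\le1,\qquad k\le N.\tag{10}$$

We now play the restrictions on the steps against each other, as is done for subgradient minimization in [10].

**Theorem 1.** *Let $\nu\in\{2,3\}$ and $0<\tau_k\le1$.*

*a) For every $N\ge1$,*

$$E_\nu(N)\ge\tfrac1{20}\max\{1,t_N\}^{-1/\nu}\ge\tfrac1{20}N^{-1/\nu}.$$

*b) If $\tau_k\equiv\tau$, then for every $N\ge1$*

$$E_\nu(N)\ge\frac\tau{18}\qquad\text{and}\qquad E_\nu(N)\ge\tfrac1{20}N^{-1/(\nu+1)}.$$

*c) For every infinite sequence of steps,*

$$\limsup_{N\to\infty}N^{1/(\nu+1)}E_\nu(N)\ge\tfrac1{28}.$$

**Proof.** Part a) follows from Lemma 1 for $\nu=3$ and from (10) for $\nu=2$.

Put $\omega=1/(\nu+1)$, and note that $\sqrt{1+\tau^2}\ge1+\tau^2/3$ for $\tau\le1$. For a constant step, summing the geometric progression gives $S_N\le3/\tau$. The first inequality in b) now follows from Lemma 2. It implies the second when $\tau\ge N^{-\omega}$. Otherwise $t_N\le N^{\nu\omega}$, and a) applies.

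To prove c), use the identity $S_{k+1}\sqrt{1+\tau_k^2}=S_k+\tau_k$, where $S_0=0$. It yields $\sum_{k<N}\tau_k^2S_{k+1}\le3t_N$. By the Cauchy inequality,

$$t_N\le3\sum_{k=1}^NS_k^{-1}.\tag{11}$$

Suppose that $E_\nu(N)\le cN^{-\omega}$ for all large $N$. Lemma 2 then gives $S_N^{-1}\le6cN^{-\omega}$ for all large $N$. Since $\omega\le\frac13$, it follows from (11) that eventually $\max\{1,t_N\}\le28cN^{\nu\omega}$. Part a) gives $c\ge\frac1{20}(28c)^{-1/\nu}$, whence $c\ge\frac1{28}$. Theorem 1 is proved.

**5.** We turn to the proof that these exponents are attained. From now on the problem is an arbitrary admissible one.

Let $\Delta z=(\Delta x,\Delta y)=z^{k+1}-z^k$, and put

$$w_k=\tau_k^{-1}\big[(\psi_x(z^k),\Delta x)-(\psi_y(z^k),\Delta y)\big].$$

The projection inequality reads $(\Delta x-\tau_k\psi_x(z^k),\,x^{k+1}-x)\le0$ for $x\in X$. For $x=x^k$ it gives $\|\Delta x\|^2\le\tau_k(\psi_x,\Delta x)$, and likewise $\|\Delta y\|^2\le-\tau_k(\psi_y,\Delta y)$. Thus both contributions to $w_k$ are nonnegative, and

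$$\|\Delta z\|^2\le\tau_k^2w_k,\qquad\|\Delta z\|\le\tau_k\|\psi'(z^k)\|.\tag{12}$$

The projection inequalities, together with concavity and convexity, give for every $z=(x,y)\in Z$

$$\begin{aligned}\tau_k^{-1}(\Delta x,\,x^{k+1}-x)&\le\psi(z^k)-\psi(x,y^k)+\tau_kw_k,\\ \tau_k^{-1}(\Delta y,\,y^{k+1}-y)&\le\psi(x^k,y)-\psi(z^k)+\tau_kw_k.\end{aligned}\tag{13}$$

Consequently,

$$\|z^{k+1}-z\|^2-\|z^k-z\|^2\le2\tau_k[\psi(x^k,y)-\psi(x,y^k)]+4\tau_k^2w_k.\tag{14}$$

The idea of correcting the squared distance by a small multiple of $\psi$ comes from [3]. We need a version that decreases on all of $Z_0$. Put $\gamma=\mu/(2L^2)$, $\tau_*=\gamma/36$, and

$$V(z,u)=\|x-u\|^2+\|y-y^*\|^2+\gamma[2\psi(u,y)-\psi(x,y)],\qquad G(z)=r^2(z)+\min_{u\in X^*}V(z,u).$$

**Lemma 3.** *On $Z_0$ the function $G$ is bounded by $C$ and has Lipschitz constant $C$. If all $\tau_k\le\tau_*$, the process remains in $Z_0$, and*

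$$G(z^{k+1})\le G(z^k)-\tau_k\big[\mu d^2(x^k)+\tfrac\gamma4w_k\big].\tag{15}$$

**Proof.** Let $z\in Z_0$, let $u$ minimize $V(z,\cdot)$, and put $\bar x=\pi_{X^*}x$, $g=\psi(\bar x,y)\ge0$. From $V(z,u)\le V(z,\bar x)$ and $\psi(u,y)\ge0$ we get

$$\|x-u\|^2\le d^2(x)+2\gamma g.\tag{16}$$

On $Z_0$ we have $|\psi|\le Lr$. Since $\gamma L\le\frac1{40}$, it follows that

$$|G-2r^2|\le3\gamma Lr\le\rho^2.\tag{17}$$

By (16), $\|x-u\|\le C$. Using $u$ as a competitor at points near $z$ shows that $G$ is locally Lipschitz with constant $C$. As $Z_0$ is convex, the same constant serves on all of $Z_0$.

Suppose that $z=z^k\in Z_0$ and $G(z^k)\le G(z^0)$. By (17), $r(z^k)\le\sqrt2\rho$, and then $z^{k+1}\in Z_0$ by (12). We omit the index $k$ and keep $u$ fixed during the step.

By (14) and (3), the increment of $r^2$ is at most $-2\tau(\mu d^2+g)+4\tau^2w$. The increment of the squared distance to $(u,y^*)$ is at most $4\tau^2w$. By (2) and (12), the increment of $2\psi(u,y)-\psi(x,y)$ is at most

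$$-\tau w+2L\|x-u\|\,\|\Delta z\|+\tfrac32L\|\Delta z\|^2\le-\tfrac12\tau w+2\tau L^2\|x-u\|^2+\tfrac32L\tau^2w.$$

By (16), $2\gamma L^2\|x-u\|^2\le\mu d^2+g$. Adding the three estimates, the last with weight $\gamma$, we find

$$G(z^{k+1})-G(z^k)\le-\tau(\mu d^2+g)-\tfrac12\gamma\tau w+9\tau^2w.$$

Since $9\tau\le\gamma/4$, this gives (15) and completes the induction. Lemma 3 is proved.

In particular,

$$\sum_k\tau_k[d^2(x^k)+w_k]\le C.\tag{18}$$

With $\tau_k\equiv\tau_*$ we obtain $\min_{k<N}d(x^k)\le CN^{-1/2}$. By (10), no choice of steps improves this order. This proves the first row of the table.

**6.** To pass from the best iterate to the last, we estimate the diameters of successively shorter final pieces of the trajectory. As in [12], other iterates will serve as comparison points.

Let all $\tau_k\le\tau_*$, and put $T=t_N$. Let $z(t)$ be the piecewise linear curve with $z(t_k)=z^k$. For $t_k<t<t_{k+1}$ put $h(t)=\psi(z^k)$ and $w(t)=w_k$.

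For $0<M\le T$, let $D(M)$ be the diameter of $z([T-M,T])$, and let $\tau(M)$ be the largest $\tau_k$ with $k<N$ and $t_{k+1}>T-M$. Put

$$H(M)=\Big|\int_{T-M}^Th\,dt\Big|,\qquad R(M)=\big(\tau(M)+M^{-1}\big)\big(D(M)+\tau(M)\big).$$

Sum (15) over the steps that meet this interval. The Lipschitz property of $G$ and (12) give

$$\int_{T-M}^T[d^2(x(t))+w(t)]\,dt\le C\big(D(M)+\tau(M)\big).\tag{19}$$

Thus the errors of discretization on a piece of the trajectory are controlled by the diameter of that same piece.

Put $\alpha=1/(\nu-1)$. Define $\Phi=D$ for the class $\mathcal K_2$, and $\Phi=(D^2+H)^{1/2}$ for the class $\mathcal K_3$.

**Lemma 4.** *For a problem of class $\mathcal K_\nu$, for $0<M'\le M\le T$ and $j=1,2,\dots$,*

$$D^2(M')\le C\big[(M'/M)^{2\alpha}\Phi^2(M)+R(M)\big],\tag{20}$$

$$\Phi^2(2^{-j}M)\le C\big[(j+1)2^{-2\alpha j}\Phi^2(M)+R(M)\big].\tag{21}$$

**Proof.** Shift time so that $[T-M,T]$ becomes $[0,M]$, and omit the argument $M$ in $D,H,R,\Phi$. Put $p(t)=2\tau(M)w(t)$ and $P=\int_0^Mp\,dt$. By (19),

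$$P+\frac1M\int_0^Md^2(x(t))\,dt\le CR.\tag{22}$$

If the moment $s$ belongs to step $k$, then $x^{k+1}-x(s)$ is a nonnegative multiple of $\dot x(s)$, and similarly for $y$. So (13) implies

$$\begin{aligned}(\dot x(s),\,x(s)-x)&\le h(s)-\psi(x,y^k)+\tfrac12p(s),\\(\dot y(s),\,y(s)-y)&\le\psi(x^k,y)-h(s)+\tfrac12p(s).\end{aligned}\tag{23}$$

Let $t$ belong to step $k'$. Add the first inequality at $s$ with $x=x^{k'}$ to the second at $t$ with $y=y^k$. The terms $\psi(x^{k'},y^k)$ cancel. Replacing $x^{k'}$ by $x(t)$ and $y^k$ by $y(s)$ costs at most $\tau(M)\|\dot z(s)\|\,\|\dot z(t)\|$, which by (12) does not exceed $\frac14[p(s)+p(t)]$. Hence, away from the break points,

$$(\dot x(s),\,x(s)-x(t))+(\dot y(t),\,y(t)-y(s))\le h(s)-h(t)+p(s)+p(t).\tag{24}$$

We record two consequences. Adding (24) to the same inequality with $s$ and $t$ interchanged gives $(\dot z(s)-\dot z(t),\,z(s)-z(t))\le2p(s)+2p(t)$. Therefore

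$$\|z(s'+l)-z(s')\|^2\le\|z(s+l)-z(s)\|^2+8P,\qquad0\le s\le s'\le M-l.\tag{25}$$

Next, let $h_I$ denote the mean of $h$ over an interval $I$. If $I,J\subset[M-M',M]$, integration of (24) over $I\times J$ and over $J\times I$ gives

$$|h_I-h_J|\le\big(|I|^{-1}+|J|^{-1}\big)\big(\tfrac12D^2(M')+P\big).\tag{26}$$

For $s,l\in[0,M/2]$ put

$$a(s,l)=\|x(s+l)-x(s)\|^2,\qquad b(s,l)=\|y(s+l)-y(s)\|^2,\qquad A(l)=\frac1M\int_0^{M/2}a(s,l)\,ds.$$

We first show that

$$A(l)\le C\big[(l/M)^{2\alpha}\Phi^2+R\big].\tag{27}$$

If $X^*$ is a point, then $a\le2d^2(x(s))+2d^2(x(s+l))$, and (22) suffices.

In the general case put $u=\pi_{X^*}x(s)$. Since $\psi(u,\cdot)\ge0$, integration of the first inequality in (23) gives

$$a(s,l)\le2d^2(x(s))+2\|x(s+l)-u\|^2\le4d^2(x(s))+4\int_s^{s+l}(h+p)\,dt.$$

By (26), the mean of $h$ over any interval of length $M/2$ is at most $M^{-1}(H+\frac32D^2+3P)$. Integrating in $s$ and using (22), we obtain $A(l)\le C[(l/M)(D^2+H)+R]$, which is (27).

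We now transfer this estimate to $y$. For $t=s+l$, inequality (24) says that

$$\partial_l(b-a)+\partial_sa\le2[h(s)-h(s+l)+p(s)+p(s+l)].\tag{28}$$

Let $\varphi(s)=\max\{0,\,1-|4s/M-1|\}$, a function supported on $[0,M/2]$. Integration by parts gives $\int\varphi\,\partial_sa\,ds\ge-4A(l)$. By (26),

$$\int\varphi(s)[h(s)-h(s+l)]\,ds=\int_0^l\big(h_{[q,\,q+M/4]}-h_{[q+M/4,\,q+M/2]}\big)\,dq\le\frac{8l}M\big(\tfrac12D^2+P\big).$$

Multiplying (28) by $\varphi$ and integrating in $s$, we therefore get

$$\frac d{dl}\int\varphi\,(b-a)\,ds\le4A(l)+\frac{8l}MD^2+12P.$$

Integrate in $l$ from zero, where $a=b=0$. By (22), (27) and $\alpha\le1$,

$$\frac4M\int\varphi\,(a+b)\,ds\le C\big[(l/M)^{2\alpha}\Phi^2+R\big].$$

The left side is a weighted mean of $\|z(s+l)-z(s)\|^2$ over $s\le M/2$. By (25) and (22), a bound of the same form holds for $\|z(s'+l)-z(s')\|^2$ whenever $M/2\le s'\le M-l$. This proves (20) for $M'\le M/2$. For larger $M'$ it follows from $D(M')\le D$.

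For $\nu=2$, inequality (21) is contained in (20). For $\nu=3$ it remains to estimate $H$. Let $I_i=[M-2^{-i}M,\,M]$. By (26) and (20),

$$|h_{I_{i+1}}-h_{I_i}|\le CM^{-1}(\Phi^2+2^iR),\qquad|h_{I_0}|\le M^{-1}\Phi^2.$$

Summing over $i<j$ and multiplying by $2^{-j}M$, we find $H(2^{-j}M)\le C[(j+1)2^{-j}\Phi^2+R]$. Lemma 4 is proved.

**7.** We iterate (21) in the manner of Campanato's argument in regularity theory. The resulting condition allows large steps far from the end of the process.

**Theorem 2.** *Let $\nu\in\{2,3\}$, $0<\kappa<1/(\nu-1)$, $0<\varepsilon\le1$, and let all $\tau_k\le\tau_*$. If*

$$t_N\ge\varepsilon^{-1-1/\kappa},\qquad\tau_k\le\varepsilon\,[1+\varepsilon(t_N-t_{k+1})]^\kappa\quad(k<N),\tag{29}$$

*then $E_\nu(N)\le C_\kappa\varepsilon$. If instead $t_N\ge\varepsilon^{-\nu}$ and all $\tau_k\le\varepsilon^2$, then $E_\nu(N)\le C\varepsilon$.*

**Proof.** First, $\Phi(T)\le C$. Indeed, take $(x,y)=(\pi_{X^*}x^0,y^*)$. Then (14) and (18) give $D(T)\le C$. Integrating the two inequalities (23) over $[0,T]$ and using (18) gives $H(T)\le C$.

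Put $\chi(M)=\tau(M)+M^{-1}$. For any $\delta>0$,

$$\sqrt R\le\sqrt{\chi(\Phi+\chi)}\le\delta\Phi+(1+\delta^{-1})\chi.$$

Since $\kappa<\alpha$, we can choose first $K=2^j$ and then $\delta$, depending only on $\kappa,L,\mu,\rho$, so that (21) yields

$$\Phi(M/K)\le\tfrac12K^{-\kappa}\Phi(M)+C_\kappa\chi(M).$$

Under (29) we have $T\ge1/\varepsilon$, and $\chi(M)\le3\varepsilon(\varepsilon M)^\kappa$ for $1/\varepsilon\le M\le T$. Hence the ratio $q(M)=\Phi(M)/[\varepsilon(\varepsilon M)^\kappa]$ satisfies

$$q(T)\le C,\qquad q(M/K)\le\tfrac12q(M)+C_\kappa\quad(1/\varepsilon\le M\le T).$$

Thus $q(M)\le C_\kappa$ at all points $M=TK^{-i}\ge1/\varepsilon$.

At the last of these points $M<K/\varepsilon$, so $D(M)+\tau(M)\le C_\kappa\varepsilon$. By (19), the mean of $d^2(x(t))$ over $[T-M,T]$ is at most $C_\kappa\varepsilon^2$. Some $x(t)$ on this interval therefore lies within $C_\kappa\varepsilon$ of $X^*$, and $x^N$ lies within $D(M)$ of it.

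Under the alternative hypothesis, $R(T)\le C\varepsilon^2$ and $(\varepsilon T)^{-2\alpha}\le\varepsilon^2$. Inequality (20) with $M=T$ gives $D(1/\varepsilon)\le C\varepsilon$, and we conclude by (19) as before. Theorem 2 is proved.

**Theorem 3.** *Let $\nu\in\{2,3\}$ and $\beta>0$.*

*a) For a constant step $\tau\le\tau_*$ and $\tau N\ge1$,*

$$\tfrac1{40}\big[\tau+(\tau N)^{-1/\nu}\big]\le E_\nu(N)\le C_\beta\big[\tau+(\tau N)^{-1/\nu+\beta}\big].$$

*b) The constant step $\tau_*N^{-1/(\nu+1)}$, and also the sequence $\tau_k=\tau_*(k+1)^{-1/(\nu+1)}$, give*

$$E_\nu(N)\le C_\beta N^{-1/(\nu+1)+\beta}.$$

*c) For a suitable $b=b(\nu,\beta)$, the steps $\tau_k=\tau_*(1-k/N)^b$, $k<N$, give*

$$E_\nu(N)\le C_\beta N^{-1/\nu+\beta}.$$

**Proof.** Choose $\kappa\in(0,1/(\nu-1))$ so that $\vartheta=\kappa/(1+\kappa)$ exceeds $1/\nu-\beta$.

The lower bound in a) follows from Theorem 1. For the upper bound, apply Theorem 2 with $\varepsilon=\max\{\tau,(\tau N)^{-\vartheta}\}$. This also proves b) for the constant step.

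In the remaining cases $N$ may be assumed large, since $d(x^N)\le2\rho$ by Lemma 3. For the sequence in b), put $k_0=\lfloor N/2\rfloor$ and

$$\varepsilon=\max\{\tau_{k_0},\,(t_N-t_{k_0})^{-\vartheta}\}.$$

The bound on $\tau_k$ in (29) is at least $\varepsilon$ for $k\ge k_0$ and at least 1 for $k<k_0$. Hence (29) holds. Since $t_N-t_{k_0}\ge\frac12\tau_*N^{\nu/(\nu+1)}$, assertion b) follows.

For c), put $b=\kappa/(1-\kappa)$, $T_0=\tau_*N/(b+1)$ and $\varepsilon=T_0^{-\vartheta}$. Comparison with an integral gives $t_N-t_k\ge T_0(1-k/N)^{b+1}$. In particular, $t_N\ge\varepsilon^{-1-1/\kappa}$. Since $\varepsilon\tau_k\le1$ and $(b+1)\kappa=b$,

$$\varepsilon[1+\varepsilon(t_N-t_{k+1})]^\kappa\ge\varepsilon^{1+\kappa}(t_N-t_k)^\kappa\ge(1-k/N)^b\ge\tau_k.$$

Thus (29) holds again. Theorem 3 is proved.

The steps in c) are patterned on the linearly decreasing steps used for subgradient minimization in [13]. Theorems 1 and 3 establish the last two rows of the table.

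**Observation.** Theorem 1 of [3] guarantees accuracy ε for all $\tau\le\tau(\varepsilon,\rho)$ and all $k\ge l(\varepsilon,\rho)/\tau$. Suppose that such a statement about $d(x^k)$ is to hold throughout $\mathcal K_3$. For small ε, our Theorem 1 requires

$$\tau(\varepsilon,\rho)\le18\varepsilon,\qquad l(\varepsilon,\rho)\ge(20\varepsilon)^{-3}.$$

Conversely, Theorem 2 permits $\tau$ of order ε with $l$ of order $\varepsilon^{-3-\beta}$, and $\tau$ of order $\varepsilon^2$ with $l$ of order exactly $\varepsilon^{-3}$. No uniform statement is possible for the distance from $y^k$ to $Y^*$, as (10) shows.

The examples depend on $N$ and on the steps. For the bound $\tau/18$ this is unavoidable: by (18), $d(x^k)\to0$ on each admissible problem with a constant step $\tau\le\tau_*$. Function (8) even satisfies the hypotheses of the linear convergence theorem [3, Theorem 3].

We have not determined whether the loss $\beta$ can be removed, whether the exponents for $\mathcal K_3$ persist in a fixed dimension, or what can be achieved with adaptive steps or steps larger than 1.
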